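# The exact risk of Bayesian estimation in an overcomplete wavelet dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery, from Gaussian white noise of level $\epsilon\to0$, of the random functions of Abramovich, Sapatinas & Silverman (2000). These are Poisson sums of wavelet components at arbitrary positions and scales $a$, with intensity proportional to $a^{-\zeta}$ and normal coefficients of variance proportional to $a^{-\delta}$. We assume $\delta+\zeta>1$ and measure integrated squared error averaged over the model. For $0<\zeta<1$ we find the Bayes risk exactly to first order. It does not depend on the wavelet, and the posterior mean is equivalent to an oracle that thresholds the unobserved components. We then prove, for this criterion, the suggestion that motivated the model. Under the hypotheses of the original paper, the posterior mean improves on every term-by-term shrinkage rule, decimated or non-decimated, by a factor bounded away from one. If $\zeta<1$ and the wavelet is smooth enough, the three methods share a rate and are strictly ordered. For every continuously differentiable, compactly supported orthonormal wavelet, the improvement is a power of $1/\epsilon$ when $\zeta$ is close enough to one.

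*Key words and phrases:* Bayes risk – Non-decimated wavelet transform – Overcomplete wavelet dictionaries – Poisson processes

## 1. Introduction

### 1.1. Background

Abramovich, Sapatinas & Silverman (2000) built random functions from a marked Poisson process on the continuous wavelet dictionary and determined their Besov regularity. Their purpose was statistical. Shrinkage estimators improve when the decimated transform is replaced by the non-decimated one (Coifman & Donoho, 1995), and they suggested that a Bayes estimator which also gives up dyadic scales might do better still. Chu, Clyde & Liang (2009) and Wolpert, Clyde & Tu (2011) developed algorithms for such priors and compared them with wavelet methods by simulation.

The available theory does not decide the question. Contraction rates for kernel mixtures (de Jonge & van Zanten, 2010) involve unspecified constants and logarithmic factors. The sharp results of Donoho & Johnstone (1994), Zhang (2005) and Abramovich, Benjamini, Donoho & Johnstone (2006) concern orthonormal coordinates. For non-decimated rules there are upper bounds obtained by convexity (Johnstone & Silverman, 2005) and an extreme value theory of thresholds (Haltmeier & Munk, 2014). We know of no earlier exact risk for the Poisson model, and of no proof that non-decimated shrinkage fails to attain it.

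### 1.2. The cost of dyadic constraints

Theorem 1 shows that, for sparse expansions, overcompleteness costs nothing to first order. The dictionary contains arbitrarily highly correlated elements, and the number, positions and scales of the components are unknown. Even so, the posterior mean recovers the sum of the components above an explicit threshold and discards the rest.

Theorems 2 and 3 measure what dyadic methods lose. For sparse expansions and a smooth wavelet, the inefficiency of the best decimated rule is governed by an $L^p$ norm of the reproducing kernel. The non-decimated transform removes part of this loss, but not all of it. For very sparse expansions, both methods converge at the wrong rate.

The proof of Theorem 1 combines a truncated second moment with the information identity of Guo, Shamai & Verdú (2005). This strategy is known from work on all-or-nothing phenomena (Niles-Weed & Zadik, 2020). A related insensitivity to continuous parameters is known for the detection of a single feature (Arias-Castro, Donoho & Huo, 2005). To handle infinitely many overlapping components, we use an identity that transfers the posterior mean to a functional of the noise alone.

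### 1.3. The model and the estimators

All functions are periodic on $[0,1]$, and $\|\cdot\|$ is the $L^2$ norm. Let $\psi$ be real and compactly supported, with $\int\psi^2=1$. Let $a_0=2^{j_0}\ge1$ be at least twice the length of its support. For $\lambda=(a,b)$, let $\psi_\lambda$ be the periodization of $a^{1/2}\psi(a(x-b))$.

Let $S$ be a Poisson process of points $z=(a,b,\omega)$, with $a\ge a_0$ and $0\le b<1$, of intensity
$$\nu(dz)=\mu a^{-\zeta}\,da\,db\;N(0,\tau^2a^{-\delta})(d\omega).\tag{1}$$
Throughout, $\mu,\tau>0$, $0\le\zeta\le1$ and $\delta+\zeta>1$. We observe $Y$, where
$$dY=f\,dx+\epsilon\,dW,\qquad f=\sum_{z\in S}g_z,\qquad g_z=\omega\psi_\lambda,\tag{2}$$
and $W$ is an independent Brownian motion. The fixed coarse-scale function of the original model is taken to be zero. We write $f_A$ for the sum over $S\cap A$, and $W(g)=\int g\,dW$.

Two properties of Poisson processes are used repeatedly (Last & Penrose, 2018, Chapter 4). If the $L^2$-valued function $h(z)$ is odd in $\omega$, then
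$$E\Big\|\sum_{z\in S}h(z)\Big\|^2=\int\|h\|^2\,d\nu.\tag{3}$$
In particular, $\delta+\zeta>1$ is exactly the condition for $E\|f\|^2<\infty$. For integrable $G$, Mecke's formula states that
$$E\sum_{z\in S}G(z,S)=\int E\,G(z,S\cup\{z\})\,\nu(dz).\tag{4}$$

The risk of an estimator $T$ is $R(T)=E\|T-f\|^2$. It is minimized by $\tilde f=E(f\mid Y)$, and we put $R_B=R(\tilde f)$.

When $\psi$ is an orthonormal wavelet, write $e_{jb}=\psi_{(2^j,b)}$, $\theta_{jb}=\langle f,e_{jb}\rangle$ and $Y_{jb}=\int e_{jb}\,dY$, for $j\ge0$. A *shrinkage function* is a Borel function $\eta$ such that $\eta(y)$ lies between $0$ and $y$. The *decimated* and *non-decimated rules* are, respectively, the mean-square convergent series
$$\sum_{j\ge0}\sum_{k=0}^{2^j-1}\eta_{jk}(Y_{j,k2^{-j}})\,e_{j,k2^{-j}}\qquad\text{and}\qquad\sum_{j\ge0}2^j\int_0^1\eta_j(Y_{jb})\,e_{jb}\,db.\tag{5}$$
The shrinkage functions are non-random, but may depend on $\epsilon$ and on all the parameters of the model. Hard and soft thresholding are included, as are the Bayes rules of Abramovich, Sapatinas & Silverman (1998) with given hyperparameters. Let $R_D$ and $R_N$ be the infima of the risk over the two classes.

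The best decimated rule uses $\eta_j^*(y)=E(\theta_{jb}\mid Y_{jb}=y)$. This is an odd shrinkage function, since $\theta_{jb}$ is a scale mixture of centred normal variables. Let $T_s$ be this rule on the grid shifted by $s$. Then $\bar T=\int_0^1T_s\,ds$ is a non-decimated rule, and
$$R_D=R(\bar T)+\int_0^1E\|T_s-\bar T\|^2\,ds.\tag{6}$$
Thus $R_B\le R_N\le R_D$. The question is whether these inequalities remain strict to first order as $\epsilon\to0$.

Below, $Z$ is standard normal with density $\varphi$, and $C$ is a generic positive constant independent of $\epsilon$.

## 2. Risk of the posterior mean

Define
$$p=2(1-\zeta)/\delta\in[0,2),\qquad a_t=t^{-2/\delta}.$$
Let $\bar\nu$ be the measure (1) extended to all $a>0$. The map $(a,b,\omega)\mapsto(a/a_t,b,\omega/t)$ carries $\bar\nu$ to $t^{-p}\bar\nu$; we refer to this as *scaling*. For $\zeta<1$, integrating first over $a$ gives
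$$D_0(t):=\int_{|\omega|\le t}\omega^2d\bar\nu=\frac{\mu\tau^pE|Z|^p}{\delta+\zeta-1}\,t^{2-p},\qquad t^2\,\bar\nu\{|\omega|>t\}=\Big(\frac2p-1\Big)D_0(t).\tag{7}$$

**Theorem 1.** *Suppose that $\psi$ belongs to the Sobolev space $H^\alpha$ for some $\alpha>0$. It need not be a wavelet.*

*(a) If $0<\zeta<1$ and $t_\epsilon=\epsilon\{(4\zeta/\delta)\log(1/\epsilon)\}^{1/2}$, then*
$$R_B\sim\frac{\mu\tau^pE|Z|^p}{\delta+\zeta-1}\,t_\epsilon^{2-p}\qquad\text{and}\qquad E\Big\|\tilde f-\sum_{z\in S,\ |\omega|>t_\epsilon}\omega\psi_\lambda\Big\|^2=o(R_B).$$

*(b) If $\zeta=1$, then $R_B=O\{\epsilon^2\log^2(1/\epsilon)\}$.*

*(c) If $\zeta=0$, then $\epsilon^{p-2}R_B$ has a finite positive limit.*

### 2.1. Lower bound

Weak components cannot be estimated even when all the others are revealed.

**Lemma 1.** *Let $A=\{a_1\le a\le a_2,\ |\omega|\le\epsilon v\}$, $h=f_A$, $\tilde h=E(h\mid Y,S\setminus A)$ and $n=a_1^{-\zeta}\log(a_2/a_1)$. For every $u>0$,*
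$$E\|\tilde h\|^2\le C\min\big\{n(e^{v^2}-1),\ ne^{v^2/2+uv}+P(|Z|>u)\big\}\,E\|h\|^2.$$

*Proof.* Split $h=h'+h''$ according as $|W(\psi_\lambda)|\le u$ or not. Applying (3) conditionally on $W$ gives $E\|h''\|^2=P(|Z|>u)E\|h\|^2$.

Put $y=\omega/\epsilon$. Adding a point $z\in A$ to $S$ has the same effect on $Y$ as adding the drift $y\psi_\lambda$ to $W$. For bounded $L^2$-valued $G=G(Y,S\setminus A)$, formula (4) and the Cameron–Martin formula therefore give $E\langle h',G\rangle=E\langle H,G\rangle$, where
$$H=\int_Ag_zL_z\,d\nu,\qquad L_z=e^{yW(\psi_\lambda)-y^2/2}\,1\{|W(\psi_\lambda)-y|\le u\}.$$
Hence $h'$ and $H$ have the same conditional expectation.

The components in $A$ whose supports contain a given point have $\nu$-measure at most $Cn$. The Cauchy–Schwarz inequality at each point gives
$$E\|H\|^2\le Cn\int_A\omega^2EL_z^2\,d\nu.$$
Since $L_z\le e^{v^2/2+uv}$ and $EL_z\le1$, the second bound follows.

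For the first bound, take $u=\infty$. As $\int_Ag_z\,d\nu=0$, we may replace $L_z$ by $L_z-1$, whose second moment is $e^{y^2}-1$. $\square$

Conditioning on $S\setminus A$ shows that $R_B\ge E\|h\|^2-E\|\tilde h\|^2$. Suppose $0<\zeta<1$ and write $t=t_\epsilon$, so that
$$\exp\{t^2/(2\epsilon^2)\}=a_t^{\zeta+o(1)}.\tag{8}$$
For fixed large $B$ and small $c$, take
$$A=\{a_t/B\le a\le Ba_t,\ |\omega|\le(1-c)t\}.\tag{9}$$
By (8), $ne^{v^2/2+uv}\to0$ for every fixed $u$, so $E\|\tilde h\|^2=o(E\|h\|^2)$. By scaling, $E\|h\|^2/D_0(t)$ does not depend on small $\epsilon$, and it tends to one as $B\to\infty$ and $c\to0$. Therefore
$$R_B\ge\{1+o(1)\}D_0(t).\tag{10}$$

If $\zeta=0$, take $a_1=a_\epsilon$, $a_2=2a_\epsilon$ and a small fixed $v$. The first bound of the lemma then gives $R_B\ge\epsilon^{2-p}/C$.

### 2.2. Upper bound: Case $0<\zeta\le1$

Let $I(g)$ be the mutual information between a random signal $g$ and its observation in white noise of level $\epsilon$. For signals with $E\|g\|^2<\infty$, Guo, Shamai & Verdú (2005, Section III) show that its derivative with respect to $\gamma=\epsilon^{-2}$ is half the Bayes risk. Thus
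$$2I(f)=\int_0^{\gamma}R_B\,d\gamma',\tag{11}$$
where $R_B$ is a nonincreasing function of $\gamma'$.

If $U$ is a discrete function of $S$ with entropy $\mathcal H(U)$, and $g_U$ is any function of $U$, then
$$I(f)\le\mathcal H(U)+E\|f-g_U\|^2/(2\epsilon^2).\tag{12}$$
Indeed, $I(f;Y)\le I(U;Y)+I(f;Y\mid U)$. The last term is at most the mean Kullback–Leibler divergence between the laws of $Y$ with drifts $f$ and $g_U$.

We may assume $\alpha\le1$. Mollifying $\psi$ at width $w$ changes it by $O(w^\alpha)$ in norm and leaves a derivative of norm $O(w^{\alpha-1})$. Hence, for $a,a'$ in the same octave,
$$\|\psi_\lambda-\psi_{\lambda'}\|\le C(|a'/a-1|+a|b-b'|)^\alpha.$$

Let $\epsilon\le t<1$. For each sign, each $i\ge j_0$ and each $k\ge0$, divide the set
$$\{2^i\le a<2^{i+1},\ \ t+k\epsilon<\pm\omega\le t+(k+1)\epsilon\}$$
into cells. Use $n_k=\lceil(t/\epsilon+k+1)^{1/\alpha}\rceil$ equal ranges of $a$ and $2^in_k$ equal ranges of $b$. Within a cell, $g_z$ varies by at most $C\epsilon$ in norm.

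Let $U$ record the number of points of $S$ in each cell. Form $g_U$ by moving these points to the centres of their cells and discarding the points with $|\omega|\le t$. By (3),
$$E\|f-g_U\|^2\le\int_{|\omega|\le t}\omega^2d\nu+C\epsilon^2\nu\{|\omega|>t\}.$$

Comparison with a geometric distribution shows that a count of mean $m$ has entropy at most $m\log(1/w)+2w$, for any $0<w\le1/2$. For a cell with indices $i,k$, choose
$$w=\tfrac12\min\{1,\ t^{-p}2^{-i}(1+|i-\log_2a_t|)^{-2}n_k^{-2}(k+1)^{-2}\}.$$
Since $t^pa_t=a_t^\zeta$, (12) yields
$$\begin{aligned}I(f)\le{}&\int_{|\omega|\le t}\frac{\omega^2}{2\epsilon^2}\,d\nu+\int_{|\omega|>t}\Big[\zeta\log a_t+C\Big\{1+\Big|\log\frac a{a_t}\Big|+\log\frac{|\omega|}\epsilon\Big\}\Big]d\nu\\&+Ct^{-p}\sum_i(1+|i-\log_2a_t|)^{-2}.\end{aligned}\tag{13}$$
The same bound holds for the components in any range of scales, with the integrals and the sum restricted accordingly.

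If $\zeta=1$, take $t=\epsilon$. There are $O(\log(1/\epsilon))$ octaves below $a_t$, each contributing $O(\log(1/\epsilon))$ to (13). Together the finer octaves contribute $O(\log(1/\epsilon))$. By (11), $R_B\le2\epsilon^2I(f)$, and part (b) follows.

If $0<\zeta<1$, take $t=t_\epsilon$. By scaling, the terms of (13) containing $C$ are $O\{t^{-p}\log(t/\epsilon)\}$. From (7) and (8),
$$2I(f)\le\{1+o(1)\}(2/p)\,\gamma D_0(t_\epsilon).$$
As a function of $\gamma$, $D_0(t_\epsilon)$ is regularly varying with index $p/2-1>-1$. So (10), (11) and Karamata's theorem give the reverse inequality. Since $R_B$ is monotone, the monotone density theorem allows the resulting equivalence to be differentiated (Bingham, Goldie & Teugels, 1987, Proposition 1.5.8 and Theorem 1.7.2). This gives $R_B\sim D_0(t_\epsilon)$.

Finally, take $A$ as in (9) and put $G=\tilde f-(f-h)$. This is a function of $(Y,S\setminus A)$, and $E\|G\|^2=O(R_B)$. Hence
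$$R_B=E\|G\|^2-2E\langle G,\tilde h\rangle+E\|h\|^2=E\|G\|^2+E\|h\|^2+o(R_B).$$
By (3), the mean squared distance from $f-h$ to $f_{\{|\omega|>t\}}$ is at most $D_0(t)-E\|h\|^2$. Letting $\epsilon\to0$, and then $B\to\infty$ and $c\to0$, completes part (a).

### 2.3. Existence of the limit: Case $\zeta=0$

For independent signals $f_1,f_2$,
$$I(f_1)\le I(f_1+f_2)\le I(f_1)+I(f_2).\tag{14}$$
This follows from the chain rule $I(f_1,f_2;Y)=I(f_1;Y\mid f_2)+I(f_2;Y)$ and the inequality $I(f_2;Y)\le I(f_2;Y\mid f_1)$.

Put $L=a_\epsilon=\epsilon^{-p}$. By (13) with $t=\epsilon$, and scaling, the components with $a/L\notin[1/B,B]$ have information at most $\beta(B)L$, where $\beta(B)\to0$ as $B\to\infty$.

Dilate the circle to length $L$ and normalize the noise. The remaining components then have intensity $\mu\,da\,db\,N(0,\tau^2a^{-\delta})(d\omega)$ on $1/B\le a\le B$, which does not involve $\epsilon$. Let $J_B(L)$ be the information of this process on the real line, with positions restricted to $[0,L]$. By (14), $J_B$ is nondecreasing and subadditive, so $J_B(L)/L$ converges.

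Deleting the components whose supports are not inside $(0,L)$ makes the problems on the line and on the circle identical. By (12) and (14), it changes each information by $O(1)$. Letting $B\to\infty$, we conclude that $I(f)/L$ has a finite limit. The limit is positive by Section 2.1 and (11). The monotone density theorem now gives part (c), and Theorem 1 is proved. $\square$

## 3. Comparison with wavelet shrinkage

From now on, $\phi$ and $\psi$ are the scaling function and wavelet of an orthonormal multiresolution analysis. Both are compactly supported and continuously differentiable. Let $M$ be the number of vanishing moments of $\psi$, let $\sigma=\sup\{s:\psi\in H^s\}$, and let
$$K(u,v)=\int_{\mathbb R}\psi(x)\,u^{1/2}\psi(u(x-v))\,dx.$$
For $j\ge j_0$ we have $\langle\psi_\lambda,e_{jb'}\rangle=K(2^j/a,\,a(b'-b))$, with $b'-b$ suitably reduced modulo one. The function $K(u,\cdot)$ vanishes outside an interval of length $C(1+1/u)$.

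Fix an exponent $\kappa\ge3/2$ such that
$$|K(u,v)|\le C\min(u,1/u)^\kappa.\tag{15}$$
If $\psi$ has $r$ derivatives, the last of them $\rho$-Hölder, then $r+\rho+1/2$ is admissible (Abramovich et al., 2000, (8) and (9)). By Lemma 3 in the Appendix, some exponent greater than $\sigma$ is also admissible. We take $\kappa>\sigma$, so that
$$p_\psi:=2(1-\sigma/\kappa)>0.$$

With $u_j=2^j/a$, define
$$F(a,x)=\sum_{j\in\mathbb Z}u_j\int K^2(u_j,v)\,1\{|K(u_j,v)|\le x\}\,dv,\qquad D_i(t)=\int\omega^2F^i(a,t/|\omega|)\,d\bar\nu\quad(i=1,2).$$
Thus $F(a,x)$ is the fraction of the energy of $\psi_\lambda$ carried by dyadic-scale coefficients of size at most $x$.

**Theorem 2.** *(a) Let $0<\zeta<1$. Then $R_N\ge\{1+o(1)\}D_2(t_\epsilon)$. The ratio $D_2/D_0$ is a continuous periodic function of $\log t$ that exceeds one everywhere.*

*(b) Let $0<\zeta<1$ and $p\kappa>1$. Then $R_D\sim D_1(t_\epsilon)$. The ratio $D_1/D_0$ is a continuous periodic function of $\log t$, with mean*
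$$\frac1{\log2}\int_0^\infty\!\!\int_{-\infty}^\infty|K(u,v)|^p\,dv\,du.$$

*(c) Let $0\le\zeta<1$ and $p\kappa>1$. Then $R_D=O(R_B)$, and for some $c>0$ and all small $\epsilon$,*
$$R_N\ge(1+c)R_B\qquad\text{and}\qquad R_D\ge(1+c)R_N.$$

**Theorem 3.** *For all $0\le\zeta\le1$, we have $R_N\ge\epsilon^{2-p_\psi+o(1)}$. Consequently, if $p<p_\psi$, then $R_N/R_B\ge\epsilon^{-(p_\psi-p)+o(1)}$.*

**Corollary 1.** *Let $0\le\zeta\le1$ and $\delta+\zeta>1$, and assume the condition $2(r+\rho)>1+\delta$ of Abramovich et al. (2000, Theorem 1). Then $\liminf_{\epsilon\to0}R_N/R_B>1$.*

The corollary follows from Theorem 2(a) if $0<\zeta<1$, and from Theorem 3 if $\zeta=1$. If $\zeta=0$, taking $\kappa\ge r+\rho+1/2$ gives $p\kappa>1$, and Theorem 2(c) applies.

We record three consequences of (15). First,
$$F(a,x)\le Cx^{2-q}\qquad(1/\kappa<q\le2).\tag{16}$$
Second, if $p\kappa>1$, there is $q_0<p$ such that, for $q_0\le q\le2$ and $j\ge j_0$,
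$$\int|\langle g_z,e_{j0}\rangle|^q\,d\nu\le C2^{-j(\zeta+\delta q/2)}\iint u^{\zeta+\delta q/2-1}|K|^q\,dv\,du\le C2^{-j(\zeta+\delta q/2)}.\tag{17}$$
Third, by Plancherel's theorem, for $0<d<2\kappa$,
$$\int|\xi|^{d-1}|\hat\psi(\xi)|^2d\xi\int_0^\infty w^{-d}|\hat\psi(w)|^2dw=2\pi\iint u^{d-1}K^2\,dv\,du<\infty.\tag{18}$$
In particular, $\kappa\le\sigma+1/2$.

### 3.1. The mean response to one component

Replacing each $\eta_j$ by its odd part does not increase the risk, by symmetry and convexity. We therefore assume that all shrinkage functions are odd. We argue as if only finitely many levels were present; the general case follows by truncation.

Suppose that $U=U(S,W)$ is a square-integrable random function, and that $u(z)=EU(S\cup\{z\},W)$ is odd in $\omega$. Then
$$E\|U\|^2\ge\int\|u(z)\|^2\,d\nu.\tag{19}$$
To prove this first-chaos inequality, let $A$ be a symmetric set of finite measure on which $u$ is bounded, and put $H=\sum_{z\in S\cap A}u(z)$. By (3) and (4), both $E\|H\|^2$ and $E\langle U,H\rangle$ equal $\int_A\|u\|^2d\nu$. Now apply the Cauchy–Schwarz inequality and let $A$ increase.

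Put $\bar\eta_j(x)=E\eta_j(Y_{jb}+x)$. For a non-decimated rule, (19) becomes
$$R(T)\ge\int\|g_z-r(z)\|^2d\nu,\qquad r(z)=\sum_j2^j\int\bar\eta_j(\langle g_z,e_{jb'}\rangle)\,e_{jb'}\,db'.\tag{20}$$
The same holds for $T_s$, with a sum over its grid in place of the integral. We call its response $r_s(z)$.

If $V$ has a centred normal density $q$, then $E\eta(V+x)=\int_0^\infty\eta(y)\{q(y-x)-q(y+x)\}\,dy$. The bracket is nonnegative for $x\ge0$. Comparing $\eta$ with zero and with the identity gives
$$0\le E\eta(V+x)\le x\qquad(x\ge0).\tag{21}$$
This extends to normal scale mixtures, so $\bar\eta_j$ is itself a shrinkage function. The next lemma shows that a rule with small risk must in effect apply a threshold.

**Lemma 2.** *For $0<c<1$ there is $C$ such that, for every non-decimated rule $T$, all $j\ge j_0$ and all $u>v>0$,*
$$\bar\eta_j(\epsilon v)\le C\{2^{-j}R(T)\}^{1/2}\exp\Big\{\frac{(u+1)^2}{4(1-c)^2}\Big\}+\epsilon E[(v+Z)1\{v+Z>u\}].$$
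*Also, $\bar\eta_j(x)/x\le e^{1/2}\bar\eta_j(\epsilon)/\epsilon$ for $0<x\le\epsilon$.*

*Proof.* Let $G(x)=E\{\langle T-f,e_{j0}\rangle\mid W(e_{j0})=x\}$. Stationarity and Bessel's inequality give $EG^2(Z)\le2^{-j}R(T)$. With $u'=(u+1)/(1-c)$, it follows that
$$\int_0^{u'}G(x)\,dx\le C\{2^{-j}R(T)\}^{1/2}e^{u'^2/4}.$$

On the other hand, writing $k=\langle e_{ib},e_{j0}\rangle$ and $s=(1-k^2)^{1/2}$,
$$G(x)=\sum_i2^i\int k\,E\eta_i(\theta_{ib}+\epsilon sZ+\epsilon kx)\,db.$$
For $x\ge0$, every term is nonnegative by (21). Retain only those with $i=j$ and $1-c\le k<1$. The corresponding $b$ have measure at least $2^{-j}/C$.

Put $\eta^\circ(y)=E\eta_j(\theta_{j0}+\epsilon y)$. This function is odd, and lies in $[0,\epsilon y]$ for $y\ge0$. The integral of a retained term over $[0,u']$ is
$$\int_0^\infty\eta^\circ(y)\int_0^{ku'}\frac1s\,\varphi\Big(\frac{x-y}s\Big)(1-e^{-2xy/s^2})\,dx\,dy\ \ge\ C^{-1}\int_0^u\eta^\circ(y)(1-e^{-y})\,dy,$$
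as we see by restricting $x$ to $[y+s/2,y+s]$. Finally,
$$\bar\eta_j(\epsilon v)=\int_0^\infty\eta^\circ(y)\{\varphi(y-v)-\varphi(y+v)\}\,dy.$$
The bracket is at most $C(1-e^{-y})$, and also at most $\varphi(y-v)$. Splitting the integral at $u$ proves the first assertion. The second holds because the bracket equals $2e^{-v^2/2}\varphi(y)\sinh(vy)$, and $\sinh(vy)/v$ increases with $v$. $\square$

### 3.2. Proof of Theorem 2: Case $0<\zeta<1$

*The functions $D_i$.* Taking $q=1$ in (16) shows that $D_2$ is finite. If $p\kappa>1$, taking $1/\kappa<q<p$ shows that $D_1$ is finite. Both are continuous by dominated convergence, because $F(a,\cdot)$ is monotone and $\omega$ has a density.

Since $F(2a,x)=F(a,x)$, scaling shows that $D_i/D_0$ has period $(\delta/2)\log2$ in $\log t$. We have $F=1$ for $x\ge1$ and $F>0$ for $x>0$, so $D_2>D_0$. Unfolding the integral over $a$ shows that the mean of $t^{p-2}D_1(t)$ over a period is
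$$\frac{2\mu\tau^pE|Z|^p}{\delta\log2}\int_1^2\int_0^\infty x^{p-3}F(a,x)\,dx\,\frac{da}a=\frac{2\mu\tau^pE|Z|^p}{\delta(2-p)\log2}\iint|K|^p\,dv\,du.$$
Together with (7), this gives the mean stated in (b).

*The lower bounds.* Write $t=t_\epsilon$. It suffices to consider rules with $R(T)=O(t^{2-p})$. If $2^j/a_t$ stays in a compact subset of $(0,\infty)$, then (8) gives
$$\{2^{-j}R(T)\}^{1/2}\le t\exp[-\{1+o(1)\}t^2/(4\epsilon^2)].$$
Apply Lemma 2 with $c/3$ in place of $c$, and with $u=(1-2c/3)t/\epsilon$. At these levels, for each fixed $c>0$,
$$\sup_{|x|\le(1-c)t}|\bar\eta_j(x)|=o(t).\tag{22}$$

Give triples $(z,j,b')$ the measure $d\Lambda=d\nu\,2^jdb'$, and put $x=\langle g_z,e_{jb'}\rangle$. Call a triple *good* if
$$a/a_t\in[1/B,B],\qquad|\omega|\le Bt,\qquad2^j/a\in[1/B,B],\qquad0<|x|\le(1-c)t.$$
Let $F_B(z)=\omega^{-2}\sum_j2^j\int x^2\,1\{\text{good}\}\,db'$. By (15), the excluded levels carry a fraction at most $CB^{-2}$ of the energy of $g_z$. Using (16) and scaling for the excluded $z$, we obtain
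$$\int\omega^2F_B^i\,d\nu\ge D_i((1-c)t)-\beta(B)\,t^{2-p},\tag{23}$$
where $\beta(B)\to0$ as $B\to\infty$. This holds for $i=2$, and for $i=1$ if $p\kappa>1$.

Since $x\{x-\bar\eta_j(x)\}\ge0$, we may discard the triples that are not good. By (22),
$$|\omega|\,\|g_z-r(z)\|\ge\sum_j2^j\int x\{x-\bar\eta_j(x)\}\,db'\ge\omega^2F_B(z)-|\omega|\,o(t),$$
uniformly over the relevant $z$, which have measure $O(t^{-p})$. Part (a) follows from (20) and (23), on letting $B\to\infty$ and $c\to0$.

Now assume $p\kappa>1$. We show below that $R_D=O(t^{2-p})$. By (6), the estimate (22) then holds for $\eta_j^*$. Averaging the decimated version of (20) over shifts gives
$$R_D\ge\int\{x-\bar\eta_j^*(x)\}^2d\Lambda\ge\{1+o(1)\}D_1(t)+\int_{|x|>t}\{x-\bar\eta_j^*(x)\}^2d\Lambda.\tag{24}$$

*The upper bound for $R_D$.* Keep the coefficients with $j<j_0$, at a cost $O(\epsilon^2)$. Discard those with $2^j>Ba_t$; by (17) with $q=2$, this costs at most $CB^{1-\zeta-\delta}t^{2-p}$. Apply hard thresholding at $(1+2c)t$ to the rest.

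If a coefficient is kept, then either $|\theta|>ct$ or its noise exceeds $(1+c)t$ in modulus. If $|\theta|>(1+3c)t$, it is discarded with probability at most $C\epsilon^2/\theta^2$. The risk of one coefficient is therefore at most
$$E[\theta^21\{|\theta|\le(1+3c)t\}]+C\epsilon^2P(|\theta|>ct)+\epsilon^2E[Z^21\{\epsilon|Z|>(1+c)t\}].\tag{25}$$
By (8), the last terms sum to $o(t^{2-p})$.

Let $m_j=\int\min(1,x^2/t^2)\,d\nu$, with $b'$ fixed. Using (17) with $q$ on either side of $p$ gives
$$2^jm_j\le Ct^{-p}2^{-c'|j-\log_2a_t|}$$
for some $c'>0$. Separating the jumps larger than $t$, and applying Chebyshev's inequality to the others, gives $P(|\theta_{jb'}|>ct)\le Cm_j$. Since $\epsilon=o(t)$, the middle terms of (25) also sum to $o(t^{2-p})$.

Choose a smooth even function $G$ between $y^21\{|y|\le1+3c\}$ and $y^21\{|y|\le1+4c\}$. The variable $\theta_{jb'}/t$ is the value at time one of a Lévy process with generator
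$$\mathcal LG(y)=\tfrac12\int\{G(y+x/t)+G(y-x/t)-2G(y)\}\,d\nu.$$
We have $\|\mathcal LG\|_\infty\le Cm_j$ and $\|\mathcal L^2G\|_\infty\le Cm_j^2$. Dynkin's formula, applied once and then twice, gives
$$EG(\theta_{jb'}/t)\le\int G(x/t)\,d\nu+C\min(m_j,m_j^2).$$
Because $\zeta>0$, $m_j\to0$ whenever $j-\log_2a_t$ is bounded. Hence $\sum_j2^j\min(m_j,m_j^2)=o(t^{-p})$, and the first terms of (25) sum to at most $D_1((1+4c)t)+o(t^{2-p})$. Letting $B\to\infty$ and $c\to0$ completes part (b).

*The gap between $R_D$ and $R_N$.* The kernel $K$ is continuous and vanishes at infinity. Comparison of supports shows that $|K|=1$ only at $(1,0)$. So there is $0<k_0<1$ such that $|K(u,v)|\le k_0$ unless $|\log_2u|<1/4$ and $|uv|<1/4$.

Choose $j$ with $2^j\le a_t<2^{j+1}$. For a small fixed $c$, let
$$A=\{2^j\le a\le(1+c)2^j,\ \ k_0^{-1/3}t\le|\omega|\le k_0^{-2/3}t\}.$$
Then $\nu(A)\ge t^{-p}/C$.

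For each $z\in A$, half of the shifts $s$ place $b$ at distance at least $2^{-j}/4$ from the grid of level $j$. All coefficients of $g_z$ are then at most $k_0^{1/3}t$ in modulus. By (22) at nearby levels, and (15) and (21) at distant ones, $\|r_s(z)\|=o(t)$.

By continuity of $K$, a fixed positive fraction of the shifts $s'$ produce a coefficient larger than $t$. By part (b), the last integral in (24) is $o(t^{2-p})$. Hence $\|r_{s'}(z)\|\ge t/2$ for all such pairs $(z,s')$ outside a set of measure $o(t^{-p})$.

Applying (19) to $T_s-T_{s'}$, we obtain
$$\int E\|T_s-\bar T\|^2ds=\tfrac12\iint E\|T_s-T_{s'}\|^2\,ds\,ds'\ge t^{2-p}/C.$$
With (6) and parts (a) and (b), this proves (c) for $\zeta>0$.

### 3.3. Proof of Theorem 2: Case $\zeta=0$

Here $p\kappa>1$ means $\delta<2\kappa$. There is no threshold in this case, and we compare the responses of the estimators to the noise.

A subscript $\xi\in2\pi\mathbb Z$ denotes a Fourier coefficient. Define $m_T(\xi)=\epsilon^{-1}E(T_\xi\overline{W_\xi})$, where $W_\xi=\int e^{-i\xi x}dW$. Then
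$$R(T)-R_B=E\|T-\tilde f\|^2\ge\epsilon^2\sum_\xi|m_T(\xi)-m_{\tilde f}(\xi)|^2.\tag{26}$$
For a non-decimated rule, regressing $W_\xi$ on $W(e_{jb})$ gives
$$m_T(\xi)=\sum_jc_j|\hat\psi(2^{-j}\xi)|^2,\qquad c_j=\epsilon^{-1}E\{\eta_j(Y_{jb})W(e_{jb})\},\tag{27}$$
and $0\le c_j\le1$ by (21). Since $f$ is independent of $W$, and $\tilde f-f$ is orthogonal to functions of $Y$,
$$\epsilon^2m_{\tilde f}(\xi)=E|f_\xi|^2-E|\tilde f_\xi|^2.\tag{28}$$
By (3),
$$E|f_\xi|^2=\mu\tau^2|\xi|^{-\delta}\int_0^{|\xi|/a_0}w^{\delta-1}|\hat\psi(w)|^2dw,\tag{29}$$
where $w=|\xi|/a$. By (18), the integral has a finite positive limit as $|\xi|\to\infty$.

Choose $l$ with $2^l\le a_\epsilon<2^{l+1}$. We claim that
$$\lim_{\Omega\to\infty}\limsup_{\epsilon\to0}\ (\Omega2^l)^{\delta-1}\sum_{\Omega2^l\le|\xi|\le2\Omega2^l}E|\tilde f_\xi|^2=0.\tag{30}$$
To see this, divide the components into three groups and take the conditional expectation of each.

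1. By (29), those with $a/(\Omega2^l)\notin[1/B,B]$ have arbitrarily small normalized energy in this band, if $B$ is large.
2. Among the others, those with $|\omega|\le v\epsilon$ have a conditional expectation of arbitrarily small normalized energy, if $v$ is then chosen small. This is the first bound of Lemma 1.
3. The normalized energy of the remaining components tends to zero as $\Omega\to\infty$, because the standard deviation of $\omega$ at these scales is at most $C\epsilon(B/\Omega)^{\delta/2}$.

This proves (30).

Now consider any sequence $\epsilon\to0$, with corresponding non-decimated rules. Pass to a subsequence along which $2^l/a_\epsilon$ converges and $c_{l+i}\to d_i$ for every $i\in\mathbb Z$. Regard $m_T(2^l\cdot)$ as a step function on $\mathbb R$. It is bounded by one, and converges in $L^1_{\rm loc}$ to
$$m(\xi)=\sum_{i\in\mathbb Z}d_i|\hat\psi(2^{-i}\xi)|^2.$$
Indeed, the terms with $i<-J$ have total integral $O(2^{-J})$, and those with $i>J$ sum to $O(4^{-J})$ on compact sets.

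Suppose that $R(T)-R_B=o(\epsilon^22^l)$. By (26), $m_{\tilde f}(2^l\cdot)$ has the same limit. From (28)–(30), there is $c_0>0$ such that $0\le m(\xi)\le c_0|\xi|^{-\delta}$ and
$$\Omega^\delta m(\Omega\xi)\to c_0|\xi|^{-\delta}\quad\text{in }L^1_{\rm loc}(\mathbb R\setminus\{0\})\text{ as }\Omega\to\infty.$$
We have $\delta<2\sigma+1<2M+1$, so Lemma 4 in the Appendix supplies a test function $X$. By dominated convergence,
$$\int X(\xi)\,\Omega^\delta m(\Omega\xi)\,d\xi\to c_0\int X(\xi)|\xi|^{-\delta}d\xi\ne0.$$
But when $\Omega$ is a power of two, the left side vanishes term by term. Termwise integration is legitimate because $X$ is bounded, $d_i\ge0$ and $m$ is integrable. This contradiction shows that $R_N-R_B\ge\epsilon^22^l/C$.

Finally, consider $\bar T$. The argument for (28) shows that $\epsilon^2c_j$ is now the Bayes risk of $\theta_{jb}$ given $Y_{jb}$. Thus $R_D=\epsilon^2\sum_j2^jc_j$, and $c_{l+i}\le\min(1,C2^{-i\delta})$ by (17). It follows that $R_D=O(R_B)$. Since $R_D\ge R_B$, it also follows that $\sum_i2^id_i>0$.

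Projecting each level-$j$ coefficient of $T_s-\bar T$ on the linear functionals of $W$ gives
$$E\|T_s-\bar T\|^2\ge\epsilon^2\sum_\xi\{c_j-m_{\bar T}(\xi)\}^2|\hat\psi(2^{-j}\xi)|^2.$$
Suppose the left side were $o(\epsilon^22^l)$ along a sequence. Since $\hat\psi$ has isolated zeros, we would have $m=d_i$ almost everywhere, for every $i$. This is impossible, because $d_i\to0$ as $i\to\infty$ and the $d_i$ are not all zero. By (6), the proof of Theorem 2 is complete. $\square$

### 3.4. Proof of Theorem 3

We may assume that $R(T)\le\epsilon^{2\sigma/\kappa}$. Fix $c>0$, and let $J$ be the least integer with $2^J\ge\epsilon^{-(1+c)/\kappa}$. Since $\kappa\le\sigma+1/2$, we have $2^{-j}R(T)\le\epsilon^{2+c/\kappa}$ for $j\ge J$.

Apply Lemma 2 with $v=1$, taking $u^2$ to be a small multiple of $\log(1/\epsilon)$. For some $c_1>0$,
$$|\bar\eta_j(x)|\le\epsilon^{c_1}|x|\qquad(|x|\le\epsilon,\ j\ge J).\tag{31}$$

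We use only the components with $a_0\le a\le2a_0$. For $\omega\sim N(0,\tau^2a^{-\delta})$, put
$$G_j(y)=\frac{E\{\omega\bar\eta_j(\omega y)\}}{E\omega^2},\qquad k_j(b')=\langle\psi_\lambda,e_{jb'}\rangle,\qquad v_j=2^j\int G_j(k_j(b'))\,e_{jb'}\,db'.$$
Gaussian integration by parts and (21) give $|G_j'|\le E|Z^4-2Z^2|\le5$.

Let $\|\cdot\|_*$ be the $L^2$ norm in both the argument and $a\in[a_0,2a_0]$. By (20) and the Cauchy–Schwarz inequality in $\omega$,
$$R(T)\ge C^{-1}\Big\|\psi_\lambda-\sum_jv_j\Big\|_*^2.\tag{32}$$

Let $\Pi$ be the projection on the frequencies $|\xi|>U$, where $U=2^J\epsilon^{-c_2}$ and $0<c_2<\min(c,c_1/\sigma)$. By Lemma 3,
$$\|\Pi\psi_\lambda\|_*^2=\sum_{|\xi|>U}\int_{|\xi|/(2a_0)}^{|\xi|/a_0}|\hat\psi(w)|^2\frac{dw}w=U^{-2\sigma+o(1)}.\tag{33}$$
We show that the $v_j$ reproduce a negligible part of this energy.

Take $0<s<\sigma$. Since $\psi$ is continuously differentiable and $\sigma<M$, we have $(1+|w|)|\hat\psi(w)|\le C|w|^s$. Parseval's identity therefore gives
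$$2^{j/2}\|k_j\|_*+2^{-j/2}\|k_j'\|_*\le C2^{-js}.$$

For $j\ge J$, (15) gives $|k_j|\le C\epsilon^{1+c}$. By (31), (21) and the normal tail of $\omega$, we have $|G_j(k_j)|\le2\epsilon^{c_1}|k_j|$. Synthesis from the non-decimated transform is a contraction, so
$$\Big\|\sum_{j\ge J}v_j\Big\|_*\le C\epsilon^{c_1}2^{-Js}=C\epsilon^{c_1-c_2s}U^{-s}.$$

For $j<J$, note that $v_j$ is a convolution, and that $|\hat\psi(w)|\le C|w|^{-s}$ because $\psi\in H^s$ has compact support. Hence
$$\|\Pi v_j\|_*\le C2^{j/2}(2^j/U)^s\,U^{-1}\|(G_j\circ k_j)'\|_*\le C2^jU^{-1-s}.$$
These terms sum to at most $C\epsilon^{c_2}U^{-s}$.

If $s$ is close enough to $\sigma$, both bounds are $o(\|\Pi\psi_\lambda\|_*)$. By (32) and (33), $R(T)\ge U^{-2\sigma+o(1)}$. Letting $c\to0$ gives the first assertion, and the second follows from Theorem 1. $\square$

## 4. Concluding remarks

For $0<\zeta<1$, the results have a simple interpretation. The posterior mean loses a component only if its total size is below $t_\epsilon$. A dyadic transform first spreads the component over many coefficients, and the small ones are lost separately. The integral in Theorem 2(b) would equal one at $p=2$, and it increases as $p$ decreases.

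The regime of Theorem 3 overlaps the hypotheses of Abramovich et al. (2000). Consider the Daubechies wavelet with three vanishing moments. Its Hölder exponent exceeds $1.08$ (Daubechies & Lagarias, 1992) and $\sigma<1.42$ (Eirola, 1992), so we may take $p_\psi>0.2$. The value $\delta=1$ satisfies their regularity condition, and the improvement is a power of $1/\epsilon$ for all $0.9\le\zeta\le1$.

The comparisons concern risk averaged over the model, with its parameters known to all three methods. They do not cover block rules or shrinkage functions selected from the data. We have not determined the exact constant of $R_N$, or its exact rate when $p\kappa\le1$.

## Appendix: Two properties of compactly supported wavelets

Let $\phi,\psi$ be as in Section 3. We use standard facts from Daubechies (1992, Chapters 5 and 6). After an integer translation, $\hat\phi(2\xi)=P(e^{-i\xi})\hat\phi(\xi)$ for a real polynomial $P$ with $P(0)\ne0$, $P(1)=1$ and
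$$P(z)P(1/z)+P(-z)P(-1/z)=1.\tag{34}$$
Moreover, $P(z)=\{(1+z)/2\}^Mq(z)$ with $q(-1)\ne0$. Since the Haar wavelet is excluded, $P$ has degree $N\ge3$ and $q$ has degree $n\ge1$. The first lemma uses the matrix method of Daubechies & Lagarias (1992) and Eirola (1992).

**Lemma 3.** *We have $1\le\sigma<M$, and $\int_{|\xi|>u}|\hat\psi|^2=u^{-2\sigma+o(1)}$ as $u\to\infty$. The bound (15) holds for some $\kappa>\sigma$.*

*Proof.* On polynomials of degree less than $n$, define linear maps $A_0,A_1$ by
$$q(z)v(z)=(A_0v)(z^2)+z(A_1v)(z^2).$$
If $A_ev=0$, then $q(z)v(z)=\pm q(-z)v(-z)$. By (34), $q(z)$ and $q(-z)$ are coprime, so $q(-z)$ divides $v$ and $v=0$. Both maps are therefore invertible.

Let $Q_l(z)=\prod_{i<l}q(z^{2^i})$, and identify polynomials with their coefficient sequences. As $A_w$ ranges over the $2^l$ products of length $l$, the vectors $A_wv$ partition the coefficients of $Q_lv$. Thus, in the Hilbert–Schmidt norm,
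$$\sum_w\|A_w\|^2=n\|Q_l\|_2^2,\qquad\|Q_l\|_\infty\le\max_w\|A_w\|.$$
By submultiplicativity, the limits $\rho_2=\lim\|Q_l\|_2^{1/l}$ and $\rho_\infty=\lim\max_w\|A_w\|^{1/l}$ exist.

We claim that $\rho_\infty<\rho_2$. Put the pair in block triangular form with irreducible diagonal blocks. The joint spectral radius $\rho_\infty$ is the largest of those of the blocks (Berger & Wang, 1992).

For such a block $(B_0,B_1)$, the map $V\mapsto B_0^\top VB_0+B_1^\top VB_1$ preserves the positive semidefinite cone. It therefore has an eigenvector $V$ in that cone, with eigenvalue $\ell\le\rho_2^2$. The kernel of $V$ is invariant under both blocks, so $V$ is positive definite. In the associated norm,
$$|B_0v|^2+|B_1v|^2=\ell|v|^2.$$
As both blocks are invertible, both have norm strictly less than $\ell^{1/2}$. This proves the claim.

By (34) and $q(-1)\ne0$, we have $|q(z)|^2+|q(-z)|^2\ge1+c$ on the unit circle, for some $c>0$. Hence $\|Q_l\|_2^2\ge\{(1+c)/2\}^l$. Define $\sigma'$ by $2^{-\sigma'}=2^{1/2-M}\rho_2$; then $\sigma'<M$.

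Expand $\psi=\sum_k\beta_k\phi_{l+1,k}$ in the orthonormal scaling functions at level $l+1$. The two-scale relations give
$$(1-z)^M\beta(z)=2^{l(1/2-M)}d(z^{2^l})Q_l(z),\tag{35}$$
where $d$ is a fixed nonzero Laurent polynomial. Multiplication by $d$ is injective on polynomials of degree less than $n$. Separating residues modulo $2^l$, we see that $\|d(z^{2^l})Q_l\|_2$ is comparable to $\|Q_l\|_2$. With $h=2^{-l-1}$, it follows that
$$\int|1-e^{-ih\xi}|^{2M}|\hat\psi(\xi)|^2d\xi=h^{2\sigma'+o(1)}.\tag{36}$$

The left side is $O(h^2)$, so $\sigma'\ge1$. Restricting it to $\pi/2\le h|\xi|\le\pi$ and summing over $l$ gives the upper bound for the tail, with exponent $\sigma'$. Because $\sigma'<M$, this bound shows that the frequencies $|\xi|\le h^{c-1}$ contribute negligibly to (36), for each $c>0$. That gives the matching lower bound, and $\sigma'=\sigma$.

Finally, let $2^l\le u<2^{l+1}$. Then $K(u,v)=\sum_k\beta_k\gamma_k$, where $\gamma_k$ is the inner product of $\phi_{l+1,k}$ with $u^{1/2}\psi(u(\cdot-v))$. These numbers are bounded by one, and vanish outside an interval of bounded length. For $i<M$, the function $\sum_kk^i\phi(x-k)$ is a polynomial of degree $i$, so $\sum_kk^i\gamma_k=0$. Summing by parts $M$ times and using (35), we obtain
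$$|K(u,v)|\le C2^{l(1/2-M)}\|Q_l\|_\infty.$$
Since $\rho_\infty<\rho_2$, this is at most $Cu^{-\kappa}$ for some $\kappa>\sigma$. The identity $K(u,v)=K(1/u,-uv)$ covers $u<1$. $\square$

The second lemma shows that dyadic scales cannot reproduce a power-law spectrum.

**Lemma 4.** *For $1<\delta<2M+1$, there is a trigonometric polynomial $X$ such that $X(\xi)|\xi|^{-\delta}$ is integrable,*
$$\int X(\xi)|\xi|^{-\delta}d\xi\ne0,\qquad\text{and}\qquad\int X(\xi)|\hat\psi(2^i\xi)|^2d\xi=0\quad\text{for all }i\in\mathbb Z.$$

*Proof.* Let $\Gamma(\xi)=|P(e^{-i\xi})|^2$. Consider $X(\xi)=\Gamma(\xi+\pi)\chi(\xi)$, where $\chi$ is a cosine polynomial containing only odd frequencies. As $X(\xi)=O(\xi^{2M})$ at zero, the integrability condition holds.

Suppose that $\int_0^{2\pi}X=0$. Periodize the integral of $X(\xi)|\hat\phi(2^i\xi)|^2$, using $\sum_k|\hat\phi(\xi+2\pi k)|^2=1$. For $i\le0$, the result is a multiple of $\int_0^{2\pi}X$. For $i\ge1$, it is
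$$\int_0^{2\pi}\chi(\xi)\,\Gamma(\xi+\pi)\Gamma(\xi)\prod_{1\le k<i}\Gamma(2^k\xi)\,d\xi,$$
which vanishes because $\chi(\xi+\pi)=-\chi(\xi)$. Since $|\hat\psi(2\xi)|^2=|\hat\phi(\xi)|^2-|\hat\phi(2\xi)|^2$, all the orthogonality relations hold.

Let $\Theta(\xi)=\sum_k|\xi+2\pi k|^{-\delta}$. If the lemma were false, the linear functional $\chi\mapsto\int_0^{2\pi}X\Theta$ would be a constant multiple $c$ of $\chi\mapsto\int_0^{2\pi}X$. The even function $\Gamma(\xi+\pi)\{\Theta(\xi)-c\}$ would then have no odd frequencies, so that
$$\Gamma(\xi+\pi)\{\Theta(\xi)-c\}=\Gamma(\xi)\{\Theta(\xi+\pi)-c\}.$$
The right side is analytic at zero. Hence so is $|\xi|^{2M-\delta}$, and $\delta$ must be an even integer.

In that case, $\Theta$ is a multiple of the derivative of order $\delta-2$ of $1/\sin^2(\xi/2)$. By (34), the identity becomes
$$\Theta(\xi)-c=\Gamma(\xi)\{2^\delta\Theta(2\xi)-2c\},$$
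and it extends to complex $\xi$. As $y\to\infty$, $|\Theta(iy)|$ is of exact order $e^{-y}$ and $|\Gamma(iy)|$ is of exact order $e^{Ny}$. At $\xi=iy$ the left side is bounded, whereas the right side grows at least like $e^{(N-2)y}$. This is a contradiction. $\square$
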